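# WHEN FEATURES POINT THE WRONG WAY: A ONE-COIN PROOF THAT MISSINGNESS IS EVIDENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When the views that a sample lacks depend on its cluster, the missing pattern belongs in the cluster posterior. The main theorem of *When Missingness Carries Meaning* makes this precise. The pattern contributes a likelihood factor, its mean log-likelihood ratio is a Kullback-Leibler divergence, and it can be ignored for all feature laws exactly when its law is the same in all clusters. The existing proof uses two lemmas on conditional independence and a Gaussian counterexample. We prove the full theorem with neither. The counterexample becomes one coin toss, biased so that the scores of each cluster with and without the pattern add up to a constant. On an event of positive probability, the rule that ignores the pattern then selects a *least* probable cluster. The argument works for every prior and gives an explicit lower bound on the excess risk.

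## 1 INTRODUCTION

Incomplete multi-view clustering groups samples for which only some views are recorded. Anonymous (2027), henceforth *the source*, studies its federated form when the latent cluster influences which views are recorded. The central result there, "missingness is evidence" (Theorem 3.1, stated in full as Theorem D.3), justifies using the missing pattern in cluster assignment. That theorem is our subject.

**Related work.** Sportisse et al. (2021, Theorem 1) show that class-dependent missingness in a mixture model can be handled by appending the mask to the features. This is the posterior factorization in their parametric setting, and they illustrate its benefit numerically. Catoire et al. (2026) distinguish prediction with and without the pattern and give an independence condition under which the two agree. That an informative observation helps in *some* decision problem goes back to Blackwell (1951), whereas here the loss is prescribed. Our auxiliary coin is the classical device for realizing a chosen posterior by conditioning (Diaconis & Zabell, 1982), also familiar from Bayesian persuasion (Kamenica & Gentzkow, 2011). Our addition is the choice of its bias. The only earlier proof of the whole theorem that we know is the one in the source.

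**Where the work lies.** The theorem poses two problems. **Problem 1: separating the pattern from the features.** The source derives this independence by the semi-graphoid calculus, but within a fixed cluster it can be read off the model. **Problem 2: turning a changed posterior into a changed decision.** Multiplying scores by unequal factors need not move their maximizer. The source therefore passes to two equally likely clusters, gives them Gaussian features, and finds a slab where their likelihood ratio lies between two thresholds. We use instead the identity

$$\frac{1}{1+t}+\frac{t}{1+t}=1. \tag{1}$$

The contributions are the following.

- We give a short proof of all four parts of the theorem, with no auxiliary lemma and no appeal to a cited result (Appendix A).
- The same proof strengthens the last part. The prior may be prescribed, and the excess risk is bounded below explicitly.
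- For completeness, Appendix B derives the source's four other headline theorems from the same independence observation. The main proof does not use that appendix.

## 2 PRELIMINARIES

A subscript $k$ on $P$, $\mathbb E$ or $\mathrm{Cov}$ means conditioning on $Y=k$. We use $0\log(0/b)=0$ for $b\ge0$, and $\log(a/0)=+\infty$ for $a>0$. Terms with coefficient zero are omitted.

**Definition 2.1 (Patterns and rules).** A sample consists of a cluster $Y\in[K]$, a content $C\in\mathbb S^{d_c-1}$, private factors $S=(S^{(m)})_{m\in[M]}$, views $X=(X^{(m)})_{m\in[M]}$ with $X^{(m)}\in\mathbb R^{D_m}$, and a pattern $\mathbf R\in\{0,1\}^M\setminus\{\mathbf 0\}$. After deleting clusters of probability zero, put

$$\theta_k=P(Y=k)>0,\qquad \varpi_k(r)=P_k(\mathbf R=r),\qquad \pi_m(k)=P_k(R^{(m)}=1).$$

The missingness is *informative* if the laws $\varpi_k$ are not all equal. For a pattern $r$, let $p_k(x_r)$ be the density of $X_r=(X^{(m)})_{m:r_m=1}$ under $P_k$, with respect to a measure $dx_r$ common to all $k$. The *pattern-agnostic posterior* is $\check P(k\mid x_r)\propto\theta_kp_k(x_r)$, and $\check h(x_r)$ is any measurable choice of its maximizer. A rule $h(x_r,r)$ is *Bayes optimal* if it minimizes $P(h\ne Y)$. Its *excess risk* is the amount by which it exceeds that minimum.

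**Assumption 2.2 (Causal model).** *(i) Structure:*

$$Y=F_Y(U_Y),\quad C=F_C(Y,U_C),\quad X^{(m)}=g_m(C,S^{(m)}),\quad \mathbf R=F_R(Y,C,U_R),$$

where $U_Y,U_C,U_R,S^{(1)},\dots,S^{(M)}$ are mutually independent. *(ii) View-wise independence:* $R^{(m)}\perp\!\!\!\perp\mathbf R^{(-m)}\mid(Y,C)$ for all $m$. *(iii) Positivity:* $P(R^{(m)}=1\mid Y,C)\ge\eta>0$ for all $m$.

**Condition (P) and scope.** Condition (P) is $\mathbf R\perp\!\!\!\perp C\mid Y$. Given $\varpi_1,\dots,\varpi_K$, a *compatible feature law* is the law of $(Y,C,X)$ in a model that has these pattern laws and satisfies Assumption 2.2(i) and (P). Positivity is used only in Appendix B.

## 3 THE PROPOSED ARGUMENT

### 3.1 Missingness as Evidence

The following statement contains all of the source's Theorem D.3. The prescribed prior and the bound (4) are additions.

**Theorem 3.1 (Missingness is evidence).** *Suppose Assumption 2.2(i) and Condition (P).*

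*(i) Factorization. For almost every observation $(x_r,r)$,*

$$P(k\mid x_r,r)=\frac{\check P(k\mid x_r)\,\varpi_k(r)}{\sum_l\check P(l\mid x_r)\,\varpi_l(r)}.$$

*(ii) Log-odds. Unless both posteriors on the left vanish,*

$$\log\frac{P(k\mid x_r,r)}{P(l\mid x_r,r)}=\log\frac{\check P(k\mid x_r)}{\check P(l\mid x_r)}+\log\frac{\varpi_k(r)}{\varpi_l(r)}.$$

*Under Assumption 2.2(ii), the last term is*

$$\sum_m\Big[r_m\log\frac{\pi_m(k)}{\pi_m(l)}+(1-r_m)\log\frac{1-\pi_m(k)}{1-\pi_m(l)}\Big]. \tag{2}$$

*(iii) Expected evidence. We have*

$$\mathbb E_k\log\frac{\varpi_k(\mathbf R)}{\varpi_l(\mathbf R)}=D_{\rm KL}(\varpi_k\|\varpi_l)\ge0, \tag{3}$$

*with equality exactly when $\varpi_k=\varpi_l$. Under Assumption 2.2(ii), this is the sum of binary divergences $\sum_m\mathrm{kl}(\pi_m(k)\|\pi_m(l))$. Also, $I(Y;\mathbf R)=\sum_k\theta_kD_{\rm KL}(\varpi_k\|\bar\varpi)$, where $\bar\varpi=\sum_l\theta_l\varpi_l$.*

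*(iv) Ignoring the pattern. The rule $\check h$ is Bayes optimal for every compatible feature law if and only if the missingness is not informative. In the informative case, every prior $\theta$ admits a compatible feature law, with Lebesgue densities for the views, under which the excess risk of $\check h$ is at least*

$$\tfrac14\,\min_k\theta_k\cdot\max_{k,l,r}|\varpi_k(r)-\varpi_l(r)|>0, \tag{4}$$

*however ties are broken.*

Expression (2) is the source's evidence difference $\Lambda_{il}-\Lambda_{ik}$, with true visibilities in place of estimated ones.

### 3.2 The Reversing Coin

Fix a pattern $r$. If the features give cluster $k$ the score $a_k$, then the features and the pattern together give it the score $a_k\varpi_k(r)$. Take

$$a_k=\frac{c}{1+\varpi_k(r)}.$$

By (1), the second score is $c-a_k$, so the two scores rank the clusters in opposite orders. To realize them, toss a coin $B$ with $P(Y=k,B=1)=a_k$ and let every view display its outcome. Appendix A gives the complete proof.

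## 4 COMPARISON WITH THE EXISTING PROOF

Parts (i) to (iii) are standard consequences of Bayes' rule in both proofs, and the saving there is in reaching the joint density. Part (iv) has a different argument.

| Step | Source (Appendices E.1, E.2, E.4) | Appendix A |
|---|---|---|
| Joint density | Lemma C.4(i), the proof of Lemma E.5, semi-graphoid rules | $S,C,\mathbf R$ are independent within a cluster |
| Sum over views in (iii) | Chain rule for relative entropy | Mean of (2) |
| Example in (iv) | Two Gaussian clusters, prior reset to $(\frac12,\frac12)$ | One coin, any prior |
| Why the decision changes | A likelihood-ratio slab of positive measure | Two scores with constant sum |
| Excess risk | Positive | At least (4) |

## 5 CONCLUSIONS AND FUTURE WORK

The theorem follows from one product density and identity (1). Ignoring an informative pattern can reverse the entire ranking of the clusters, whatever their prior. Two limitations remain. (1) As in the source, the unfavorable feature law is chosen with knowledge of the mechanism, so no loss is implied for a particular dataset. (2) We have not optimized (4), and we leave the exact worst-case excess risk open.

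## A PROOF OF THE MAIN THEOREM

*Proof of Theorem 3.1.* The triple $(Y,C,\mathbf R)$ is a function of $(U_Y,U_C,U_R)$, so

$$S\perp\!\!\!\perp(Y,C,\mathbf R). \tag{5}$$

Together with (P), this makes $S$, $C$ and $\mathbf R$ mutually independent under $P_k$. Since $X$ is a function of $(C,S)$, the joint density of cluster and observation is

$$\theta_k\,p_k(x_r)\,\varpi_k(r). \tag{6}$$

*(i)* Normalize (6) over $k$.

*(ii)* Take the logarithm of the ratio of (i) at $k$ and at $l$. By (P), $\varpi_k$ is also the law of $\mathbf R$ given $(Y=k,C)$. Assumption 2.2(ii) thus makes each coordinate independent of the others under $\varpi_k$. Splitting them off one at a time gives $\varpi_k(r)=\prod_m\pi_m(k)^{r_m}(1-\pi_m(k))^{1-r_m}$, hence (2).

*(iii)* The equality in (3) is the definition of $D_{\rm KL}$. For $a,b\ge0$, the inequality $\log t\le t-1$ and our conventions give $a\log(a/b)\ge a-b$, with equality exactly when $a=b$. Summing over $r$ with $a=\varpi_k(r)$ and $b=\varpi_l(r)$ gives the sign and the equality case. Taking the $P_k$-mean of (2) replaces $r_m$ by $\pi_m(k)$, which gives the binary divergences. Finally, $I(Y;\mathbf R)$ is by definition $\sum_{k,r}\theta_k\varpi_k(r)\log\big(\varpi_k(r)/\bar\varpi(r)\big)$.

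*(iv)* By (6), a rule $h=h(x_r,r)$ is correct with probability

$$\sum_r\int\theta_h\,p_h(x_r)\,\varpi_h(r)\,dx_r .$$

Its excess risk is therefore the total integral of its shortfall from the maximum of (6) over $k$. If $\varpi_k$ does not depend on $k$, then $\check h$ has no shortfall.

Otherwise, fix a pattern $r$ attaining the maximum in (4), and put

$$c=\min_k\theta_k,\qquad a_k=\frac{c}{1+\varpi_k(r)}\le\theta_k .$$

Draw $Y\sim\theta$. Given $Y=k$, draw $\mathbf R\sim\varpi_k$ and $B\sim\mathrm{Bernoulli}(a_k/\theta_k)$ independently. With fresh independent $S^{(m)}$ uniform on $(0,1)^{D_m}$, set

$$C=(2B-1)e_1,\qquad X^{(m)}=(B,\dots,B)+S^{(m)}.$$

As $B$ is a function of $C$, this model satisfies Assumption 2.2(i) and (P). On the unit cube where all coordinates of $x_r$ lie in $(1,2)$, we have $p_k(x_r)=P_k(B=1)$, so

$$\theta_kp_k(x_r)=a_k,\qquad \theta_kp_k(x_r)\varpi_k(r)=c-a_k .$$

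There $\check h$ maximizes the first expression and hence minimizes the second. The cube has volume one, so the excess risk is at least

$$\max_{k,l}|a_k-a_l|=\max_{k,l}\frac{c\,|\varpi_k(r)-\varpi_l(r)|}{(1+\varpi_k(r))(1+\varpi_l(r))}\ge\frac c4\max_{k,l}|\varpi_k(r)-\varpi_l(r)|.\qquad\blacksquare$$

## B ADDITIONAL THEORETICAL RESULTS

Observation (5) also yields the source's other headline theorems. The proofs below condense the source's arguments, and we claim no new technique for them. The weighting is that of Horvitz & Thompson (1952), and the covariance form of nonresponse bias appears in Bethlehem (1988).

### B.1 Statements

Assumption 2.2 holds throughout. The $N$ samples are i.i.d., limits are in probability, and $Z^{(v)}=\mathrm{Enc}_v(X^{(v)})$ for fixed encoders. Fix a view $m$ and abbreviate

$$R=R^{(m)},\quad Z=Z^{(m)},\quad \pi^\star=P(R=1\mid Y,C),\quad \pi=\pi_m(Y),\quad \bar\pi=\mathbb ER .$$

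Under (P), $\pi^\star=\pi$.

**Assumption B.1 (Embeddings).** For every $v$: *(i)* $Z^{(v)}=f_v(C)+\xi^{(v)}$ is square integrable, where $\xi^{(v)}$ is a centered function of $S^{(v)}$; *(ii)* $h_v^\star(Z^{(v)})=C$ almost surely for some measurable $h_v^\star$.

**Theorem B.2 (Weighted training; source Theorem D.2).** *Assume (P). Let $\ell=\ell(X,\mathbf R)\ge0$ be a loss, and let $\ell_1$ be its value with $R$ set to one.*

*(i) $\mathbb E[R\ell/\pi]=\mathbb E_{\mathrm{do}(R=1)}\ell=\mathbb E\ell_1$. The same holds for parameter gradients with an integrable envelope.*

*(ii) The mean loss over visible samples tends to $\mathbb E\ell_1$ if weighted by $1/\pi_m(Y_i)$, and to $\mathbb E[\ell\mid R=1]$ if unweighted.*

*(iii) Any $n$ weights $w_i\propto1/\hat\pi_i$ with $0<\varepsilon\le\hat\pi_i\le1$ satisfy $(\sum w_i)^2/\sum w_i^2\ge4\varepsilon n/(1+\varepsilon)^2$.*

**Theorem B.3 (Counterfactuals; source Theorems 3.2 and D.9).** *Suppose Assumption B.1(i), and for parts (ii) and (iii) also B.1(ii).*

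*(i) The law of $Z$ given $(C,\mathbf R)$ depends only on $C$ and has mean $f_m(C)$.*

*(ii) For $v\ne m$ and $P_C$-almost every $c$, $f_m(c)=\mathbb E[Z\mid h_v^\star(Z^{(v)})=c,\ R=R^{(v)}=1]$.*

*(iii) Given a pattern $r$ with $r_m=0$ and its visible embeddings $z^{(v)}$, let $c^\star$ be the normalization of $\sum_{v:r_v=1}h_v^\star(z^{(v)})$. The embedding observed under $\mathrm{do}(R=1)$ has the law of $f_m(c^\star)+\xi^{(m)}$, with $\xi^{(m)}$ independent of this evidence. Its best mean-square prediction is $f_m(c^\star)$.*

As in the source's Remark E.4, the last two theorems concern samples with $\mathbf R^{(-m)}\ne\mathbf 0$, and all laws and averages refer to this population. The imputations $\hat g_i$ are cross-fitted over a fixed number of folds chosen independently of the data. Each fitted imputer is assumed to converge in $L^2$ to a fixed square-integrable function $G$ of $\mathbf R^{(-m)}$ and the other visible embeddings. For Theorem B.5, convergence in $L^2(P_k)$ suffices.

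**Theorem B.4 (Reliability; source Theorems 3.3 and D.13).** *Assume (P), $\bar\pi<1$, $Z\in L^2$, $V_0:=\operatorname{tr}\mathrm{Var}(Z\mid R=0)>0$, and $\max_i|\hat\pi_i-\pi_m(Y_i)|\to0$. Let $\langle\cdot\rangle$ be the sample average with weights proportional to $R_i(1-\hat\pi_i)/\hat\pi_i$, and let $\psi=\|Z-G\|^2$.*

*(i) The following limit holds, and persists after clipping both sides to $[0,1]$:*

$$1-\frac{\langle\|Z_i-\hat g_i\|^2\rangle}{\langle\|Z_i-\langle Z_j\rangle\|^2\rangle}\to1-\frac{\mathbb E[\psi\mid R=0]}{V_0}.$$

*(ii) $\mathbb E[\psi\mid R=1]-\mathbb E[\psi\mid R=0]=\mathrm{Cov}(\mathbb E[\psi\mid Y],\pi)/(\bar\pi(1-\bar\pi))$. In particular, the visible error is optimistic when this covariance is negative.*

*(iii) If views are missing completely at random, the weight $(1-\pi)/\pi$ is constant and the two errors agree.*

**Theorem B.5 (Prototypes; source Theorems 3.4 and D.14).** *Suppose Assumption B.1(i), and fix $\rho\in[0,1]$ and a cluster $k$ of this population, with known members. Cluster-level weights cancel, so the source's prototype estimator is $\hat\mu=\bar Z_{\rm vis}+\rho(\bar g_{\rm all}-\bar g_{\rm vis})$. Here bars average $Z_i$ or $\hat g_i$ over the visible members or all members. Put $g^\star=f_m(C)$, $\mu=\mathbb E_kZ$ and $q=\mathbb E_k\pi^\star$.*

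*(i) With $b=\mathrm{Cov}_k(\pi^\star,g^\star)/q=\mathbb E_k[Z\mid R=1]-\mu$,*

$$\hat\mu\to\mu+(1-\rho)\,b+\rho\,\mathrm{Cov}_k(\pi^\star,g^\star-G)/q .$$

*(ii) The limit is $\mu$ if (P) holds, or if $G=g^\star$ and $\rho=1$.*

*(iii) Its distance from $\mu$ is at most*

$$\frac{\mathrm{sd}_k(\pi^\star)}{q}\Big[(1-\rho)\|g^\star-\mu\|_{L^2(P_k)}+\rho\|G-g^\star\|_{L^2(P_k)}\Big].$$

### B.2 Proofs

Statement (5) does not use (P). With Assumption 2.2(ii), it makes $S$, $R$ and $\mathbf R^{(-m)}$ mutually independent given $(Y,C)$. Hence, for every integrable or nonnegative function $\phi$ of $(Y,C,S,\mathbf R^{(-m)})$,

$$\mathbb E[R\phi]=\mathbb E[\pi^\star\phi]. \tag{7}$$

Both (5) and (7) survive conditioning on $Y=k$ or on $\mathbf R^{(-m)}\ne\mathbf 0$.

Markov's inequality, applied to each fold given the others, shows that the sample mean of $\|\hat g_i-G_i\|^2$ tends to zero (within cluster $k$ for Theorem B.5). By Cauchy-Schwarz, we may therefore replace $\hat g_i$ by $G_i$ in the limits below.

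*Proof of Theorem B.2.* We have $R\ell=R\ell_1$, and the intervention leaves $(X,\mathbf R^{(-m)})$ unchanged. So (i) is (7) with $\phi=\ell_1/\pi$ or $\phi=\nabla\ell_1/\pi$. Since also $\mathbb E[R/\pi]=1$, the law of large numbers gives (ii). Part (iii) is the usual Kantorovich argument. Scale so that $w_i\in[1,1/\varepsilon]$ and average $(w_i-1)(1-\varepsilon w_i)\ge0$ to obtain

$$(1+\varepsilon)\overline w\ge1+\varepsilon\overline{w^2}\ge2\big(\varepsilon\overline{w^2}\big)^{1/2}.$$

Squaring gives the claim. ∎

*Proof of Theorem B.3.* The noise $\xi^{(m)}$ is centered and independent of $(C,\mathbf R,(Z^{(v)})_{v\ne m})$, which gives (i). In (ii), the conditioning fixes $C=c$ and an event determined by $\mathbf R$. That event has probability at least $\eta^2$ given $C$, so (i) applies for $P_C$-almost every $c$. In (iii), each summand equals $C$, so $c^\star=C$. The evidence is independent of $\xi^{(m)}$, and the intervention reveals $Z=f_m(C)+\xi^{(m)}$ without changing it. The conditional mean $f_m(c^\star)$ minimizes squared error. ∎

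*Proof of Theorem B.4.* Since $\pi\ge\eta$, the estimated weights converge uniformly to the bounded true weights. By (7), $\mathbb E[R\phi(1-\pi)/\pi]=\mathbb E[(1-R)\phi]$ for integrable $\phi$, so $\langle\phi_i\rangle\to\mathbb E[\phi\mid R=0]$. Taking $\phi=\psi$, $Z$ and $\|Z\|^2$ proves (i). As $R$ is binary, the difference in (ii) equals $\mathrm{Cov}(\psi,R)/(\bar\pi(1-\bar\pi))$. By (7),

$$\mathrm{Cov}(\psi,R)=\mathrm{Cov}(\psi,\pi)=\mathrm{Cov}(\mathbb E[\psi\mid Y],\pi).$$

Part (iii) is the case of constant $\pi$. ∎

*Proof of Theorem B.5.* Let $D=Z-\rho G$. The law of large numbers and (7) give

$$\hat\mu\to\rho\,\mathbb E_kG+\mathbb E_k[\pi^\star D]/q=\mu+\mathrm{Cov}_k(\pi^\star,D)/q .$$

Now $D=(1-\rho)g^\star+\rho(g^\star-G)+\xi^{(m)}$, and by (5) the last term is independent of $\pi^\star$ under $P_k$. This proves (i), with the case $\rho=0$ identifying $b$. Under (P), $\pi^\star$ is constant on the cluster. If instead $G=g^\star$ and $\rho=1$, then $D=\xi^{(m)}$. Either way the covariance vanishes, which proves (ii). Cauchy-Schwarz, applied to the two covariances in (i), gives (iii). ∎
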